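\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newenvironment{Proof}{\noindent\textbf{Proof: }}{\hfill$\square$\medskip}
\newcommand{\climb}{\mathrm{Climb}}
\newcommand{\e}{\mathrm{e}}

\title{On the Slowest Routes to Stability\\ in Acyclic P2P Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under acyclic preferences, peers that keep resolving blocking pairs always reach the stable configuration. Lebedev et al.\ bounded the duration of this process by the number of configurations. We determine how far that bound can be improved when blocking pairs may be resolved in any order. For $n$ peers of degree at most $\Delta$ and unit quotas, the worst case is $\Theta(\Delta)^{n/2}$ steps, so the counting bound is tight up to a factor $2^{O(n)}$. For quotas at most $b$, with any $b\geq 3$, it is $\Theta(\Delta)^{n}$, with constants independent of $b$. The same holds for $b=2$ if $\Delta\leq n/\log n$.

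We also address their conjecture that the $n^2/4$ bound for best mate Poisson initiatives is tight for global preferences, unit quotas and a complete acceptance graph. For even $n$ and an empty starting configuration, we prove that the order $n^2$ is right and the constant $1/4$ is not.

\medskip
\noindent\textbf{Keywords:} P2P networks, stable $b$-matchings, acyclic preferences, lower bounds
\end{abstract}

\section{Introduction}

Many peer-to-peer (P2P) protocols let each peer keep a few partners and replace them when better ones turn up. Lebedev, Mathieu, Viennot, Gai, Reynier and de Montgolfier \cite{source} modeled this behavior as a sequence of \emph{initiatives} in a $b$-matching instance. They observed that rankings by bandwidth or latency are acyclic, and proved that acyclic networks stabilize whatever the order of the initiatives. The proof shows that no configuration is visited twice, which leaves room for very long executions. On a complete graph, $n$ peers with a fixed quota $b$ have $n^{(1+o(1))bn/2}$ configurations, and they have $2^{\Theta(n^2)}$ when $b\geq n/2$.

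Our main contribution is to find how long an execution can really be. Let $T(n,\Delta,b)$ be the largest number of successive active initiatives in an acyclic instance with $n$ peers, degrees at most $\Delta$ and quotas at most $b$, when any blocking pair may be chosen at each step. There is an absolute constant $c>0$ such that, for $2\leq\Delta<n$,
\[
\begin{array}{rcccll}
(c\Delta)^{n/2}&\leq& T(n,\Delta,1)&\leq&(\e\Delta)^{n/2},\\[2pt]
\bigl(c\min(\Delta,n/\log n)\bigr)^{n}&\leq& T(n,\Delta,2)&\leq&(\e\Delta/2)^{n},\\[2pt]
(c\Delta)^{n}&\leq& T(n,\Delta,b)&\leq&(\e\Delta/2)^{n}&\text{for all }b\geq3.
\end{array}
\]
Without a degree constraint, one connection per peer thus allows about $\sqrt{n!}$ steps and three connections allow about $n!$, both up to a factor $2^{O(n)}$. Further connections change only that factor, although they create far more configurations. Factorial executions already occur for peers on a line who prefer nearby partners.

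Random schedules are much faster. For best mate Poisson initiatives, the mean number of steps is at most $nB/4$, where $B$ is the sum of the quotas \cite{source}. On the basis of simulations, that paper conjectures that this is tight for global preferences, unit quotas and a complete acceptance graph. For even $n$ and an empty starting configuration, we show that the mean is $\Theta(n^2)$, but stays below $n^2/4$ by a constant factor.

The next section reviews earlier work, and Section~\ref{sec:model} recalls the model. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:slow} builds the networks that match them. The conjecture is the subject of Section~\ref{sec:poisson}.

\section{Background: convergence times}

Acyclic instances are also known as correlated markets, or as instances with globally ranked pairs. An instance is acyclic if and only if its edges admit a total order that agrees with every preference list \cite{gai,abraham}.

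Their shortest and random routes to stability are known to be polynomial. Some sequence of at most $B/2$ initiatives always leads to the stable configuration \cite{source}. Ackermann et al.\ \cite{ackermann} proved polynomial expected bounds for random better and best responses, and Cseh and Skutella \cite{cseh} extended the analysis to allocations. Mathieu \cite{mat08} studied how the speed of convergence depends on the parameters of the network.

The closest work on longest routes is by Mathieu \cite{mat07}. For best mate initiatives and unit quotas, he showed that the worst-case number of steps is equivalent to $n^2/4$ under a round-robin scheduler and exponential under an adversarial one. Exponential lower bounds are also known when peers only see some of the blocking pairs \cite{hoefer,hw}. Our constructions use the counter principle that is customary for such bounds: progress in one part of the network makes the next part start again. What is new is that each peer, or each pair of peers when quotas are $1$, supplies a digit of base $\Omega(\Delta)$. We are not aware of an earlier superexponential lower bound for acyclic instances, or of an $n^{O(n)}$ upper bound for arbitrary initiatives and quotas.

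\section{Executions as runs}
\label{sec:model}

We use the model of \cite{source}. The \emph{acceptance graph} is a simple graph with $n$ peers and $m$ edges. Each peer $p$ strictly ranks its neighbors and has a quota $b(p)\geq1$. We put $B=\sum_p b(p)$. A \emph{configuration} is a set of edges that gives each $p$ at most $b(p)$ \emph{mates}. A peer with exactly $b(p)$ mates is \emph{full}.

An edge outside the configuration is \emph{blocking} if each endpoint either is not full or prefers the other endpoint to its worst mate. In an \emph{active initiative}, a peer forms a blocking edge, and each endpoint that was full drops its worst mate. A \emph{run} of length $T$ is a sequence $C_0,\ldots,C_T$ of configurations, each obtained from the previous one by an active initiative. Under the \emph{best mate} strategy, the initiator forms its best blocking edge. Under the \emph{random mate} strategy it draws one at random, so every run can occur.

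All our instances are acyclic. We number the edges from $1$ (best) to $m$ (worst) in agreement with the preference lists. Conversely, any ranking of the edges defines an acyclic instance. Preferences are \emph{global} if all lists follow a single ranking of the peers.

An edge is only dropped in favor of a better one. Suppose that none of the edges $1,\ldots,k$ is formed or dropped during a run. Delete these edges, subtract those that are present from the quotas of their endpoints, and delete the peers whose quota falls to $0$. The same initiatives form a run of this \emph{residual instance}, and best mate initiatives remain best mate initiatives.

Throughout, $c$ denotes a positive absolute constant that may change from one statement to the next. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute too.

\section{Upper bounds}
\label{sec:upper}

Let $S(m,r)=\sum_{i=0}^{r}\binom mi$. Sorting nonempty subsets by their least element gives, for $r\geq 1$,
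\begin{equation}\label{eq:S}
S(m,r)=1+\sum_{j=1}^{m}S(m-j,r-1).
\end{equation}
A run never repeats a configuration \cite{source}, so it contains at most $S(m,\lfloor B/2\rfloor)$ of them. Theorem~\ref{thm:upper} replaces $B/2$ by $n$. The reason is that a peer who drops a mate is left full of better ones, and takes no part in what happens further down the ranking.

\begin{thm}\label{thm:upper}
Whatever the quotas, a run of an acyclic instance with $n$ peers and $m$ edges contains at most $S(m,n)$ configurations.
\end{thm}

\begin{Proof}
We use induction on $n$. The case $m=0$, which includes $n\leq 1$, is trivial. The \emph{threshold} $\theta(C)$ is the least $k$ such that some peer is full in $C$ and has all its edges of $C$ among $1,\ldots,k$. If no peer is full, we put $\theta(C)=m$.

If a step from $C$ to $C'$ drops the edge $f$, then the peer that drops it is full in $C'$ with better edges only, so $\theta(C')<f$. It follows that $\theta$ never increases. Indeed, if $\theta(C)<m$, either a peer that realizes $\theta(C)$ keeps its edges, or an edge $f\leq\theta(C)$ is dropped. Hence, \emph{once an edge $f$ has been dropped, the threshold stays smaller than $f$}.

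Call a step from $C$ to $C'$ \emph{major} if the edge it forms is at most $\theta(C')$. That edge has never been dropped before. So the major steps form distinct edges, none of which is in $C_0$. Any other step has $\theta(C')<m$ and leaves the edges $1,\ldots,\theta(C')$ unchanged, so $\theta(C)=\theta(C')$.

Suppose there are $s\leq m$ major steps. They cut the run into pieces $0,\ldots,s$. In piece $i$ the threshold has a constant value $\theta_i$, and the edges $1,\ldots,\theta_i$ do not change. This piece has at most $S(m-\theta_i,n-1)$ configurations. If $\theta_i<m$, this follows by induction, as the residual instance has lost a peer. If $\theta_i=m$, the piece is a single configuration.

For $i\geq1$, the last $s-i+1$ major steps form distinct edges that are at most $\theta_i$, so $\theta_i\geq s-i+1$. Pieces $1,\ldots,s$ therefore contain at most $\sum_{j=1}^sS(m-j,n-1)$ configurations. If $\theta_0=m$, piece $0$ adds one. Otherwise, the edges $1,\ldots,\theta_0$ include an edge of $C_0$ as well as the $s$ major edges. Then $s+1\leq\theta_0<m$, and piece $0$ adds at most $S(m-s-1,n-1)$. In both cases, \eqref{eq:S} gives the result.
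\end{Proof}

\begin{cor}\label{cor:upper}
For $2\leq\Delta<n$, we have $T(n,\Delta,1)\leq(\e\Delta)^{n/2}$, and $T(n,\Delta,b)\leq(\e\Delta/2)^n$ for every $b$.
\end{cor}

\begin{Proof}
Let $M=n\Delta/2\geq m$. For $0<r\leq M$ and $x=r/M$, we have $S(m,\lfloor r\rfloor)\leq x^{-r}(1+x)^m\leq(\e M/r)^r$. Take $r=n/2$ in the counting bound and $r=n$ in Theorem~\ref{thm:upper}.
\end{Proof}

Two natural restrictions shorten runs much further. A factorial example can use neither global preferences nor, with bounded quotas, the best mate strategy. The first part of the next theorem is a version with quotas of the exponential upper bound of \cite{mat07}.

\begin{thm}\label{thm:short}
In an acyclic instance with quotas at most $b$, a best mate run has length less than $(\e(1+b/2))^n$. With global preferences and arbitrary quotas, every run has length less than $4^n$.
\end{thm}

\begin{Proof}
We show by induction that a best mate run with at most $a$ distinct initiators and $\lfloor B/2\rfloor\leq\beta$ has at most $\binom{a+\beta}{a}$ configurations. This is clear for a run of length $0$. Otherwise, let $f$ be the best edge formed in the run and $p$ its initiator. Better edges never change and $f$ is never dropped, so $f$ is blocking from the start until it is formed. Hence $p$ takes no earlier initiative, and the part before $f$ has parameters $(a-1,\beta)$. The part after $f$ is a run of a residual instance with parameters $(a,\beta-1)$. Pascal's rule completes the induction. Finally, $\binom{n+\beta}{n}\leq(\e(1+\beta/n))^n$.

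For global preferences, number the peers from $0$ (worst) to $n-1$ (best), and give $\{i,j\}$ the weight $2^{i+j}-1$. Forming this edge removes at most two edges, each of weight at most $2^{i+j-1}-1$. The total weight thus grows by at least $1$ at each step, and it is always less than $4^n$.
\end{Proof}

\section{Slow networks}
\label{sec:slow}

Our examples contain an ordered list of peers called \emph{runners}. We write $v^-$ and $v^+$ for the runners before and after $v$. Each edge is \emph{owned} by one of its endpoints, which is a runner. Edges with an earlier owner are ranked better, and edges with the same owner follow that owner's list. This is a total order, so the instances are acyclic.

A runner climbs its list from the bottom. Before it takes a new mate, it lets the next runner climb up to that same mate. The next runner is then evicted and has to start again. With unit quotas, two opposite lists are enough to make this work.

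Let $E_D$ be the number of alternating permutations of $D$ elements. We use two classical facts (see \cite{stanley}). First, the Seidel--Entringer recurrence
\begin{equation}\label{eq:seidel}
a(2,i)=i-1,\qquad a(N,i)=\sum_{j=1}^{i-1}a(N-1,N-j)\quad(N\geq3,\ 1\leq i\leq N)
\end{equation}
gives $a(D+1,D+1)=E_D$. Second, for $D\geq1$,
\[
\frac{E_D}{D!}=2\Bigl(\frac2\pi\Bigr)^{D+1}\sum_{k\geq0}\frac{(-1)^{k(D+1)}}{(2k+1)^{D+1}},
\quad\text{so}\quad E_D\geq\Bigl(\frac2\pi\Bigr)^DD!\geq\Bigl(\frac D5\Bigr)^D.
\]

\begin{thm}\label{thm:one}
For $2\leq\Delta<n$, some acyclic instance with $n$ peers, unit quotas and degrees at most $\Delta$ has a run of length at least $(c\Delta)^{n/2}$ from the empty configuration.
\end{thm}

\begin{Proof}
A \emph{block} of size $D$ is a complete bipartite graph between $D$ runners and $D+1$ other peers, called \emph{seats}. The odd runners of the block rank its seats in one order, and the even runners in the opposite order. Take successive blocks of sizes $D_1,\ldots,D_\ell$. The first runner of each block but the first also accepts the seats of the previous block, and puts them at the top of its list.

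Suppose that every runner before $v$ has a seat in its own block, that $v$ and all later runners are single, and that $z$ is a free seat that $v$ accepts. We define a run $\climb(v,z)$ whose net effect is to add $\{v,z\}$. Let $x_1,\ldots,x_N$ be the free seats of the block of $v$, from worst to best for $v$. Define $i$ by $z=x_i$, or put $i=N$ if $z$ is in the previous block.
\begin{enumerate}
\item The runner $v$ takes $x_1$.
\item For $j=1,\ldots,i-1$, execute $\climb(v^+,x_{j+1})$, then let $v$ take $x_{j+1}$. The call is empty if $v$ is the very last runner.
\item If $z$ is in the previous block, $v$ takes $z$.
\end{enumerate}
This is valid by backward induction on $v$. While $v$ sits at $x_j$, the conditions for calling $v^+$ hold, and the call only adds $\{v^+,x_{j+1}\}$. Now $v$ prefers $x_{j+1}$ to $x_j$, and $x_{j+1}$ prefers $v$ to $v^+$. So $\{v,x_{j+1}\}$ is blocking, and forming it leaves $v^+$ single again. Steps 1 and 3 move $v$ up to a free seat.

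We count the calls that $\climb(v,z)$ makes, directly or not, to the first runner of the next block. For the last block we count the empty calls. If $v$ ends its block, then $N=2$ and there are $i-1$ such calls. Otherwise, while $v$ sits at $x_j$, the seat $x_{j+1}$ is the $j$th worst of the $N-1$ free seats for $v$, hence the $(N-j)$th worst for $v^+$. The count therefore satisfies \eqref{eq:seidel}.

Start from the empty configuration and send the first runner to its best seat. Every call to the first runner of block $h$ has $i=N=D_h+1$. Each empty call is followed by an initiative, so the run has length at least $\prod_hE_{D_h}\geq\prod_h(D_h/5)^{D_h}$.

For bounded $\Delta$ the theorem is trivial, so let $D=\lfloor\Delta/2\rfloor-1\geq1$. Use blocks of size $D$ and at most one block of smaller size $D'$, leaving at most two peers isolated. Degrees are at most $2D+2\leq\Delta$, and there are $n/2-O(n/D)$ runners. Since $(D'/D)^{D'}\geq\e^{-D}$ and $D^{O(n/D)}=2^{O(n)}$, the length is at least $\Delta^{n/2}2^{-O(n)}$.
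\end{Proof}

A single block can be realized by latencies of the simplest kind.

\begin{cor}\label{cor:line}
One can place $2D+1$ peers on a line so that, with unit quotas, a complete acceptance graph and preference for closer peers, some run has length at least $(2/\pi)^DD!$.
\end{cor}

\begin{Proof}
Put the seats in $[0,1]$ and the $h$th runner at $(-3)^h$, then perturb the points slightly to make all distances distinct. Seats prefer earlier runners, and consecutive runners rank the seats in opposite orders. The run of one block remains valid, since it never forms the additional edges.
\end{Proof}

Only half of the peers are runners in Theorem~\ref{thm:one}, because each runner occupies a seat. To double the exponent we must do without seats. A runner will now wait in a spare slot of a later runner, and leave that slot only to evict its successor.

\begin{thm}\label{thm:three}
For $2\leq\Delta<n$, some acyclic instance with $n$ peers, quotas at most $3$ and degrees at most $\Delta$ has a run of length at least $(c\Delta)^n$ from the empty configuration. With quotas at most $2$, the same holds with length $(c\min(\Delta,n/\log n))^n$.
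\end{thm}

\begin{Proof}
\emph{The instance.} Take positive integers $D_1,\ldots,D_\ell\leq D$ with $D_h\leq2D_{h+1}$. Layer $h$ is a row of $D_h$ runners followed by two \emph{idle} peers. The runners of the last layer own no edges. For $h<\ell$, distribute $D_h$ \emph{slots} among the runners of layer $h+1$, at most two each, and at most one each if $D_h\leq D_{h+1}$. A runner with at least one slot is a \emph{host}. The quota of a peer is one plus its number of slots.

Let $v$ be a runner of layer $h<\ell$, and let $s$ count the runners from $v$ to the end of the layer, $v$ included. Its set of \emph{targets} $Z(v)=\{z_1,\ldots,z_k\}$ consists of the peers that stand $2,4,6,\ldots$ places after $v$ in its layer. As $s+1$ peers follow $v$ there, $k=\lceil s/2\rceil$. Split the hosts of layer $h+1$ into groups $Y_1,\ldots,Y_k$, possibly empty, of at most $\lceil D_h/k\rceil\leq3D_h/s$ hosts each. From worst to best, $v$ owns edges to
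\[
Y_1,\ z_1,\ Y_2,\ z_2,\ \ldots,\ Y_k,\ z_k,\ Z(v^-).
\]
The order within each set is arbitrary, and the last set is omitted for the very first runner. The sets $Z(v)$ and $Z(v^-)$ are disjoint, either by parity or because they lie in different layers. The list thus has no repetition, and it contains only idle peers and runners later than $v$. So each edge has exactly one owner. Edges stay within a layer or join adjacent layers, so degrees are at most $3D+5$.

\emph{The run.} A configuration is \emph{ready} for $v$ if it consists of exactly one edge for each earlier runner, joining that runner to a host of the layer after its own, and no host receives more of these edges than it has slots. All slots in the layer of $v$ are then taken. Hence $v$ and all peers of $Z(v)\cup Z(v^-)$ are exactly one mate short of their quotas. Exactly $s$ slots of the next layer are free.

From a configuration that is ready for $v$, and for $z\in Z(v^-)$, we define a run $\climb(v,z)$ whose net effect is to add $\{v,z\}$. For $j=1,\ldots,k$, if some $y\in Y_j$ has a free slot, do the following.
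\begin{enumerate}
\item The runner $v$ takes $y$.
\item Execute $\climb(v^+,z_j)$, unless $v^+$ is in the last layer.
\item The runner $v$ takes $z_j$.
\end{enumerate}
After this loop, $v$ takes $z$. The very first runner, which starts from the empty configuration, omits this final move.

We check validity by backward induction on $v$. After its first move, $v$ is full. Its worst edge is the one it owns, because its other edges have earlier owners. So each later move of $v$ replaces that edge with a better one. In step 1, $y$ is not full and accepts. The configuration is then ready for $v^+$, so step 2 only adds $\{v^+,z_j\}$. This makes $z_j$ full, with $v^+$ as its worst mate. As $z_j$ prefers $v$ to $v^+$, step 3 is active and removes both $\{v,y\}$ and $\{v^+,z_j\}$. If step 2 was skipped, $z_j$ is not full and accepts too. In both cases we obtain the starting configuration plus $\{v,z_j\}$. Finally, $z$ is not full, so the last move is active.

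\emph{The length.} A group has at most $6D_h/s$ slots, and $s$ slots are free. Every call to $v$ therefore executes steps 1--3 at least $s^2/(6D_h)$ times. Since $D_h!\geq(D_h/\e)^{D_h}$ and $6\e^2<45$, the whole run has length at least
\[
\prod_{h<\ell}\frac{(D_h!)^2}{(6D_h)^{D_h}}\geq\Bigl(\frac D{45}\Bigr)^{R}\prod_{h<\ell}\Bigl(\frac{D_h}{D}\Bigr)^{D_h},
\qquad R=\sum_{h<\ell}D_h.
\]
We may assume that $\Delta\geq 8$.

For quotas at most $3$, let $D$ be the largest power of two with $3D+5\leq\Delta$. End with layers of sizes $D/2,D/4,\ldots,1$. Before them put layers of size $D$, preceded by at most one smaller layer, so that at most two peers remain isolated. The last product is at least $\e^{-D}4^{-D}$. Moreover $n-R=O(n/D+\log D)$, so $D^{n-R}=2^{O(n)}$. The length is at least $\Delta^n2^{-O(n)}$.

For quotas at most $2$, take $D=\lfloor\min((\Delta-5)/3,n/\log n)\rfloor$ and omit the shrinking layers. Sizes never decrease, so each host has one slot. Now $n-R=O(n/D+D)$, and again $D^{n-R}=2^{O(n)}$. The length is at least $D^n2^{-O(n)}$.
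\end{Proof}

Protocols often give the same quota to all peers. This does not prevent long runs.

\begin{cor}
If $2\leq b\leq\Delta/2$ and $\Delta\leq n/\log n$, some acyclic instance with $n$ peers, degrees at most $\Delta$ and all quotas equal to $b$ has a run of length at least $(c\Delta)^n$.
\end{cor}

\begin{Proof}
We may assume that $n$ is large. Take the instance of Theorem~\ref{thm:three} with $n-\Delta$ peers, degrees at most $\Delta/2$ and quotas $b(p)\leq2$. Its run is long enough, as $\Delta^\Delta=2^{O(n)}$. Add a maximal set of new edges such that each $p$ gets at most $b-b(p)$ of them. The peers that get fewer are pairwise adjacent in a graph of degree less than $\Delta$, so there are at most $\Delta$ of them. Add peers $q_1,\ldots,q_\Delta$, and join the $j$th deficient peer to as many of $q_{j+1},\ldots,q_{j+b}$ as it lacks (indices modulo $\Delta$). Set all quotas to $b$, rank the new edges first, and form them. The original run is a run of the residual instance.
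\end{Proof}

\section{Poisson result}
\label{sec:poisson}

We now turn to the conjecture of \cite{source}. The peers are $1,\ldots,n$, with $n$ even. The acceptance graph is complete, quotas are $1$, and everybody prefers smaller numbers. At each step, a uniformly random peer takes a best mate initiative, which may be inactive. The stable configuration consists of the \emph{correct pairs} $\{1,2\},\{3,4\},\ldots$, and $nB/4=n^2/4$.

That bound allows for a separate wait for each correct pair. However, a correct pair can be formed before its turn. Theorem~\ref{thm:poisson} shows that this happens often enough to change the constant, but not the order of magnitude.

\begin{thm}\label{thm:poisson}
In this instance, the mean number of initiatives from the empty configuration to the stable one is at least $cn^2$ and at most $n^2/(4+2\cdot6^{-5})+n$.
\end{thm}

\begin{Proof}
Let each peer act at the times of an independent Poisson process of rate $1$. The mean number of initiatives is $n$ times the mean convergence time.

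When $p$ acts, it ends up with $g(p)$, the smallest peer other than $p$ that has no mate smaller than $p$. Call an even $x\geq0$ a \emph{cut} if $1,\ldots,x$ are all mated among themselves. If $p-1$ is a cut then $g(p)=p+1$, and otherwise $g(p)<p$. This has three consequences. For even $x$, the pair $\{x+1,x+2\}$ can only be formed when $x$ is a cut. For even $x$, a peer $p\leq x$ has $g(p)\leq x$. Finally, if $p<p'$ are mates and do not form a correct pair, an initiative of $p$ is active. Note also that peers larger than $x$ never change an edge inside $\{1,\ldots,x\}$.

\emph{Upper bound.} Let $F$ be the largest even number such that all correct pairs up to $F$ are formed. These pairs never break, and $F$ advances at rate $2$ until it reaches $n$. Group the advances into stages of two, the last stage possibly having one. Given the past, a stage has mean duration at most $1$.

Suppose that a stage starts with $F\leq n-6$, and rename the next six peers $1,\ldots,6$. With probability $6^{-5}$, the next five initiatives among them are taken by $3,4,5,1,3$, in this order. The first three produce $\{1,3\}$, $\{2,4\}$ and $\{5,6\}$. The last two produce $\{1,2\}$ and $\{3,4\}$, so $F$ gains at least $6$ in this stage. In any case it gains at least $4$. The total gain is at most $n$, so the mean number of such stages is at most $n/(4+2\cdot6^{-5})$. At most one further stage is needed.

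\emph{Lower bound.} Let $X_t$ be the largest peer that has been in a correct pair by time $t$, with $X_t=0$ if there is none. Put $s=\max(0,t-1/32)$. We claim that, given the history up to time $s$, for even $d\geq 0$ and $x=X_s+d\leq n$,
\begin{equation}\label{eq:cut}
\Pr(x\text{ is a cut at time }t)\leq\varphi(d),\qquad\text{where }\varphi(d)=O\bigl(\e^{-cd^{1/3}}\bigr).
\end{equation}
The process $X$ jumps to $x+2$ at rate at most $2$, and only while $x$ is a cut. As $X_t\geq X_s$, the claim shows that $\mathbb{E}X_t$ grows at rate at most $A=\sum_d2(d+2)\varphi(d)<\infty$. Stability requires $X_t=n$. By Markov's inequality, it has probability at most $1/2$ at time $n/(2A)$, and the lower bound follows.

It remains to prove \eqref{eq:cut}, and we may assume that $d$ is large. A \emph{hole} is a peer of $\{1,\ldots,x\}$ with no mate in that set. Let $H$ be the number of holes, which is even, and $J$ the number of holes that are at most $x-d/2$. An initiative of a hole either keeps $H$ or lowers it by $2$. For an active initiative of a peer $p\leq x$ with mate $p'\leq x$, there are two cases. If $g(p)$ is not a hole, $H$ rises by $2$. If it is a hole, it is replaced by the larger hole $p'$, so $H$ is unchanged and $J$ does not rise.

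At time $s$, the window $(x-d,x]$ contains no correct pair. Let $\zeta$ be the first time at which its peers have taken more than $d/16$ initiatives since $s$. They take at most $d/32$ on average by time $t$, so a Poisson tail bound gives $\Pr(\zeta\leq t)=\e^{-\Omega(d)}$. Before $\zeta$, at most $d/8$ peers of the window are in correct pairs.

Let $K=2\lceil d^{1/3}\rceil$, and consider a time in $[s,\zeta)$ at which $H\leq K$. Each of the intervals $(x-d,x-d/2)$ and $(x-d/2,x]$ has at least $d/2-1-d/8-K\geq d/4$ peers that are neither holes nor in correct pairs. So each interval meets at least $d/8$ formed pairs $\{p,p'\}$, with $p<p'\leq x$, that are not correct. An initiative of such a $p$ is active.
\begin{itemize}
\item If $J>0$, use the pairs that meet the upper interval. Here $g(p)$ is at most the smallest hole. So either $H$ rises, or that hole is replaced by $p'>x-d/2$ and $J$ falls.
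\item If $J=0$, use the pairs that meet the lower interval. Here $g(p)\leq p+1\leq x-d/2$ is not a hole, so $H$ rises.
\end{itemize}
Thus, at rate at least $d/8$, either $H$ rises by $2$, or $H$ is unchanged and $J$ falls by $1$.

Define $V=2^{-H}(1+J/K)$ if $H\leq K$, and $V=0$ otherwise. Then $V\leq1$, with equality when $x$ is a cut. When $H\leq K$, each of the events above lowers $V$ by at least $2^{-H}/K$. Only holes can raise $V$. They act at total rate at most $K$, and raise it by at most $8\cdot2^{-H}$. As $V\leq 2\cdot 2^{-H}$, the drift of $V$ is at most $-\lambda V$, where
\[
\lambda=\frac12\Bigl(\frac d{8K}-8K\Bigr)=\Omega(d^{2/3}).
\]
When $H>K$, the value of $V$ can only change if $H=K+2$ and a hole acts, so the drift is at most $\eta=(K+2)2^{1-K}$. Before $\zeta$, the drift is therefore always at most $-\lambda V+\eta$. Dynkin's formula for $\e^{\lambda(u-s)}V_u$, stopped at $\min(t,\zeta)$, gives
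\[
\mathbb{E}\bigl[V_t\mathbf 1_{t<\zeta}\bigr]\leq V_s\e^{-\lambda(t-s)}+\eta(t-s).
\]
If $s=0$, the configuration at time $s$ is empty, so $H=d>K$ and $V_s=0$. Otherwise $t-s=1/32$. The probability in \eqref{eq:cut} is thus at most $\e^{-\lambda/32}+\eta+\e^{-\Omega(d)}$, as claimed.
\end{Proof}

The constant $1/4$ still cannot be lowered in the general bound of \cite{source}. Keep only the edges $\{p,p+1\}$, and start from $\{2,3\},\{4,5\},\ldots,\{n-2,n-1\}$. There is then a single blocking pair at any time before stability. Each of the $n/2$ correct pairs costs $n/2$ initiatives on average.

\section{Future Work and Conclusions}

Three questions remain open. For quotas at most $2$ and $\Delta>n/\log n$, our bounds on $T(n,\Delta,2)^{1/n}$ differ by a factor that can be of order $\log n$. For best mate runs, we do not know whether the dependence on $b$ in Theorem~\ref{thm:short} is necessary. For the Poisson process of Section~\ref{sec:poisson}, our constants are crude, and the exact asymptotics are unknown.

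Acyclicity alone cannot give a convergence guarantee much better than counting configurations when quotas are $1$. When larger quotas are allowed, the worst case is $n^{(1+o(1))n}$ steps, however many configurations there are. To guarantee more, a protocol must restrict who acts, which partners are chosen, or which instances can arise.

\end{document}
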